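# Optimal Noise Injection in Distributed Averaging: A Tight Rate for Balanced Networks and NP-Hardness Near Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an adversary who injects a signal of bounded instantaneous power into a continuous-time averaging network in order to maximize the time-weighted squared distance from the initial average. Khanafer, Touri, and Başar proposed a fixed-point iteration for the optimal attack on symmetric networks. For connected networks with balanced weights, we give necessary and sufficient optimality conditions, also under an energy budget, and show that there are at most two optimal attacks. The iteration can have suboptimal fixed points. However, if only power is limited and the iteration starts from a common constant bias, its worst-case relative error over balanced networks after $j\ge1$ steps lies between $1/(6j)$ and $4/(j+1)$. We then show that balance cannot be replaced by approximate symmetry. Even when the two weights of every link agree within a factor $1+\varepsilon$, the optimal value is NP-hard to approximate within a factor $1.001$ for a two-valued time weighting. For a constant weighting, it has no fully polynomial approximation scheme unless P = NP.

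## I. Introduction

Averaging through exchanges between neighbors is a basic tool of distributed estimation, optimization, and control [1]. In continuous time, a strongly connected network converges to the average of every initial state exactly when its weights are *balanced*, meaning that incoming and outgoing weight agree at each node [2]. Symmetric weights are the most common example.

Averaging in the presence of misbehaving nodes was studied in [3], [4]. Khanafer, Touri, and Başar [5] considered two attacks on the network as a whole. In the first, the adversary breaks links. That model was extended in [6], and Etesami [7] proved hardness results for a static version of it. In the second, the adversary adds a signal of bounded power to the nodes. For symmetric networks, [5] aligns the optimal signal with the co-state of the maximum principle (MP). It also asserts that this co-state is the unique fixed point of a contraction, and it leaves the case of limited energy open.

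The second attack maximizes a convex quadratic functional, so the MP alone does not certify optimality. Finite-dimensional problems of this kind have exact convex relaxations under a sign condition of Kim and Kojima [8]. Convex methods for worst-case analysis of positive systems appear in [9]–[11]. For symmetric weights, a time discretization of the attack can be brought under the sign condition by diagonalization, but this argument does not extend to general balanced weights. The iteration of [5] is an instance of the generalized power method, whose general analysis guarantees only stationarity [13]. Global guarantees are known in special settings, such as phase synchronization with limited noise [14].

We ask how far the treatment of the second attack in [5] can be improved, and we answer for two classes of networks.

The first class, Network-I, consists of connected balanced networks. Here the MP together with one Hardy-type inequality is necessary and sufficient for optimality, with or without an energy budget. The contraction claim of [5] fails on every such network once the power is large. Nevertheless, without an energy limit and from a suitable start, the iteration approaches the global optimum with relative error at most $4/(j+1)$. This bound does not depend on the network, the initial state, the horizon, or the time weighting. Two-node examples show that the order $1/j$ cannot be improved.

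The second class, Network-II, consists of connected networks in which the two weights of every link are nearly equal. Here we prove that approximating the optimal value is NP-hard: within a constant factor for a two-valued time weighting, and to inverse polynomial accuracy for a constant weighting. To our knowledge, these are the first hardness results for this attack.

Sect. II formulates the problem and treats Network-I. Sect. III treats Network-II, Sect. IV gives a numerical example, and Sect. V concludes.

## II. Network I: An Adversary Facing Balanced Weights

A network on $n\ge2$ nodes is a matrix $A$ with nonnegative off-diagonal entries and $A\mathbf 1=0$. All networks are assumed *connected*, meaning that $A$ is irreducible. As in [5], the dynamics and the adversary's utility are

$$
\dot x=Ax+u,\quad x(0)=x_0,\qquad J(u)=\int_0^T k(t)\,|x(t)-\bar x|^2\,dt .
$$

Here $|\cdot|$ is the Euclidean norm, $\bar x=\mathbf 1\mathbf 1^\top x_0/n$, and the kernel $k$ is positive and integrable. By translation and scaling, we assume that $\bar x=0$ and that the power limit is $1$. Large power thus corresponds to small $|x_0|$.

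Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,T]$. For an energy budget $E>0$, let

$$
\mathcal U=\{u:\ |u(t)|\le1\text{ a.e.},\ \|u\|^2\le E\},\qquad J^\star=\max_{u\in\mathcal U}J(u).
$$

The problem of [5] is the case $E\ge T$. Controls are measurable and are identified when equal almost everywhere. By mollification, the $C^1$ controls used in [5] give the same supremum.

Expanding the square gives

$$
J(u)=J(0)+2\langle g,u\rangle+\langle u,Ku\rangle, \tag{1}
$$

where the function $g$ and the kernel of the integral operator $K$ are

$$
g(t)=\int_t^T k(\tau)e^{A^\top(\tau-t)}e^{A\tau}x_0\,d\tau,\qquad
K(t,s)=\int_{\max(t,s)}^T k(\tau)e^{A^\top(\tau-t)}e^{A(\tau-s)}\,d\tau .
$$

The operator $K$ is positive definite. Its kernel is continuous, so it is compact from $L^2$ to $C[0,T]$. Hence $J$ is weakly continuous on the weakly compact set $\mathcal U$, and the maximum exists. We call $p=g+Ku$ the *co-state* of $u$. It is one half of the co-state in [5].

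For the rest of this section the network is balanced, that is, $\mathbf 1^\top A=0$. Put $\mathbf e=\mathbf 1/\sqrt n$ and decompose every control as

$$
u=w+\sigma\mathbf e,\qquad w(t)\perp\mathbf e .
$$

Let $K_0$ be the scalar integral operator with kernel $\int_{\max(t,s)}^Tk(\tau)\,d\tau$. This kernel is strictly positive on $[0,T)^2$, and

$$
\langle\phi,K_0\phi\rangle=\int_0^Tk(t)\Big(\int_0^t\phi\Big)^2dt .
$$

**Lemma 1.** *The functions $g$ and $Kw$ take values in $\mathbf e^\perp$, and $K(\sigma\mathbf e)=(K_0\sigma)\mathbf e$. Moreover, $|Ku|\le K_0|u|$ pointwise, and $\langle w,Kw\rangle<\langle|w|,K_0|w|\rangle$ whenever $w\neq0$.*

*Proof.* Both $e^{At}$ and its transpose fix $\mathbf e$ and preserve $\mathbf e^\perp$, and $x_0\perp\mathbf e$. This gives the first sentence.

The matrix $-(A+A^\top)/2$ is the Laplacian of a connected undirected graph. Let $\lambda>0$ be its second smallest eigenvalue. Differentiating $|e^{At}z|^2$ gives $|e^{At}z|\le|z|$ for all $z$, and

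$$
|e^{At}z|\le e^{-\lambda t}|z|\qquad\text{for }z\perp\mathbf e. \tag{2}
$$

The first bound, applied to $K(t,s)$, gives the pointwise inequality. The second, applied to $\langle w,Kw\rangle=\int_0^T k(t)\,|\int_0^te^{A(t-s)}w(s)\,ds|^2dt$, gives the strict inequality. ∎

**Theorem 1.** *On a connected balanced network, a control $u=w+\sigma\mathbf e\in\mathcal U$ with co-state $p$ is optimal if and only if there is an $\eta\ge0$ with $\eta(E-\|u\|^2)=0$ such that $\mu(t)=\max\{|p(t)|,\eta\}$ satisfies*

$$
p=\mu u\quad\text{a.e.}, \tag{3}
$$

$$
\int_0^Tk(t)\Big(\int_0^t\phi\Big)^2dt\le\int_0^T\mu\,\phi^2\,dt\qquad\text{for all }\phi\in L^2[0,T]. \tag{4}
$$

*In that case the optimal controls are exactly $w\pm\sigma\mathbf e$, and either $\sigma=0$ or $\sigma$ has one strict sign almost everywhere. If $E\ge T$, one can take $\eta=0$.*

*Proof.* Inequality (4) forces $\mu>0$ a.e., as we see by taking for $\phi$ the indicator of $\{\mu=0\}$.

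*Sufficiency.* Suppose that $u$ satisfies the conditions. Let $v\in\mathcal U$ and $d=v-u$. By (1) and (3),

$$
J(u)-J(v)=\langle d,(\mu-K)d\rangle+\int_0^T\mu\,(|u|^2-|v|^2)\,dt. \tag{5}
$$

The first term is nonnegative by Lemma 1 and (4). Since $|u|=1$ wherever $\mu>\eta$, the second term equals

$$
\int_0^T(\mu-\eta)(1-|v|^2)\,dt+\eta(E-\|v\|^2)\ge0 .
$$

Thus $u$ is optimal.

*The set of optimal controls.* Suppose that $v=w'+\sigma'\mathbf e$ is also optimal, so that both terms of (5) vanish. The first term splits into nonnegative contributions from $w'-w$ and from $\sigma'-\sigma$. The strict inequality of Lemma 1 gives $w'=w$. Since $\mu-K_0\succeq0$, we also get $(\mu-K_0)(\sigma'-\sigma)=0$. By (3), $(\mu-K_0)\sigma=0$. So $\sigma$ and $\sigma'$ both lie in the null space of $\mu-K_0$.

Any nonzero $\phi$ in this null space satisfies

$$
\langle|\phi|,K_0|\phi|\rangle\le\int\mu\phi^2=\langle\phi,K_0\phi\rangle .
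$$

The kernel of $K_0$ is positive, so $\phi$ has one sign. The equation $\mu\phi=K_0\phi$ shows that this sign is strict a.e. Two such functions cannot be orthogonal, so the null space has dimension at most one. The second term of (5) gives $\int\mu\sigma^2=\int\mu\sigma'^2$, and hence $\sigma'=\pm\sigma$. Conversely, $w-\sigma\mathbf e$ satisfies the conditions with the same $\eta$ and $\mu$.

*Necessity.* By the previous step, it suffices to find one control that satisfies the conditions. For $0<\gamma\le1$, let $u_\gamma$ maximize $J(u)+2\gamma\int\sigma$ over $\mathcal U$. Replacing $\sigma$ by $|\sigma|$ preserves admissibility and does not decrease this objective, so we may assume $\sigma_\gamma\ge0$.

Put $p_\gamma=g+Ku_\gamma+\gamma\mathbf e$. By convexity, $u_\gamma$ maximizes $\langle p_\gamma,\cdot\rangle$ over $\mathcal U$. The energy constraint of this linear problem is strictly feasible. It therefore has a multiplier $\eta_\gamma\ge0$ with $\eta_\gamma(E-\|u_\gamma\|^2)=0$, and we take $\eta_\gamma=0$ if $E\ge T$. For almost every $t$, the vector $u_\gamma(t)$ maximizes $2p_\gamma(t)^\top v-\eta_\gamma|v|^2$ over the unit ball. Therefore

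$$
p_\gamma=\mu_\gamma u_\gamma,\qquad \mu_\gamma=\max\{|p_\gamma|,\eta_\gamma\}.
$$

In particular $\mu_\gamma\sigma_\gamma=K_0\sigma_\gamma+\gamma$, so $\sigma_\gamma>0$. We now use the Schur test. Integrating

$$
2\phi(t)\phi(s)\le\phi(t)^2\frac{\sigma_\gamma(s)}{\sigma_\gamma(t)}+\phi(s)^2\frac{\sigma_\gamma(t)}{\sigma_\gamma(s)}
$$

against the kernel of $K_0$ shows that $\mu_\gamma$ satisfies (4).

The multipliers are bounded, because $\eta_\gamma\sqrt E=\eta_\gamma\|u_\gamma\|\le\|p_\gamma\|$. Along some sequence $\gamma\downarrow0$, we thus have $\eta_\gamma\to\eta$ and $u_\gamma\to u\in\mathcal U$ weakly. Then $p_\gamma\to p=g+Ku$ and $\mu_\gamma\to\mu$ uniformly. Hence (4) holds and $\mu>0$ a.e. It follows that $u_\gamma=p_\gamma/\mu_\gamma$ converges to $p/\mu$ a.e., and in $L^2$ by dominated convergence. This gives (3) and $\eta(E-\|u\|^2)=0$. ∎

**Remark 1.** Condition (3) is the MP. Condition (4) is an analogue, for a continuum of constraints, of the semidefiniteness condition for trust-region problems [12]. It involves only the scalar function $\mu$, because the network forgets nothing that is injected along $\mathbf e$ and damps every other direction. The case $E<T$ is the one left open in [5].

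From now on, $E\ge T$. Written in terms of controls, the iteration of [5] is

$$
p_j=g+Ku_j,\qquad u_{j+1}(t)=\frac{p_j(t)}{|p_j(t)|}. \tag{6}
$$

According to [5, Thm 3], it converges from every start to a unique fixed point once $J$ is multiplied by a small constant $\nu$. The proof treats normalization as nonexpansive, which fails for short vectors. In fact $\nu$ cancels in (6), and the statement itself does not hold.

**Theorem 2.** *Consider a connected balanced network with $E\ge T$, and suppose that*

$$
B:=\int_0^Tk(t)\Big(|x_0|e^{-\lambda t}+\frac{1-e^{-\lambda t}}{\lambda}\Big)^2dt<\int_0^Tk(t)\,t^2\,dt. \tag{7}
$$

*This holds whenever $|x_0|$ is small enough. Then there are exactly two optimal controls, and both are fixed points of (6). There is also a third fixed point, which is not optimal. If $u_0(t)\perp\mathbf e$ for all $t$, every iterate has utility at most $B<J^\star$.*

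*Proof.* Since $(1-e^{-\lambda t})/\lambda<t$ for $t>0$, inequality (7) holds for small $|x_0|$. Let $\mathcal U_\perp$ be the set of admissible controls with $\sigma=0$. By (2), $J\le B$ on $\mathcal U_\perp$, whereas $J(\mathbf e)\ge\int kt^2>B$. Theorem 1 now gives exactly two optimal controls, and both satisfy $u=p/|p|$. By Lemma 1, the iteration preserves $\mathcal U_\perp$.

Let $u$ maximize $J$ over the weakly compact set $\mathcal U_\perp$. Since $K$ is positive definite, $u$ is the unique maximizer of $\langle p,\cdot\rangle$ on that set. As $p(t)\perp\mathbf e$, it follows that $p\ne0$ a.e. and $u=p/|p|$. This is the third fixed point. ∎

For continuous $k$, the three co-states are distinct $C^1$ functions, so they lie in the space used in [5]. The next theorem shows that a particular start avoids the suboptimal fixed points, and it determines the resulting rate.

**Theorem 3.** *Let $E\ge T$, and start (6) from the constant bias $u_0\equiv\mathbf e$.*

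*(a) On every connected balanced network, the iteration is well defined, $J(u_j)$ is nondecreasing, and*

$$
\sum_{j=0}^\infty\big(J^\star-J(u_j)\big)\le4\big(J^\star-J(0)\big).
$$

*In particular, $J(u_j)\ge\big(1-\frac4{j+1}\big)J^\star$.*

*(b) For every $j\ge1$, there is an instance on a symmetric two-node network, with $T=1$ and $k\equiv1$, for which $J(u_j)<\big(1-\frac1{6j}\big)J^\star$.*

*Proof.* (a) Write $u_j=w_j+\sigma_j\mathbf e$. Since $\mathbf e^\top p_j=K_0\sigma_j$, induction gives $p_j\ne0$ and $\sigma_j>0$ on $[0,T)$. Convexity gives

$$
J(u_{j+1})-J(u_j)\ge2\langle p_j,u_{j+1}-u_j\rangle\ge0 .
$$

Let $u^\star=w^\star+\sigma^\star\mathbf e$ be optimal with $\sigma^\star\ge0$, and let $\mu=|p^\star|$ be its multiplier from Theorem 1. Then $|u^\star|=1$ a.e. We work in $L^2(\mu\,dt)$, with inner product $\langle\cdot,\cdot\rangle_\mu$. Put $S=\mu^{-1}K$ and $S_0=\mu^{-1}K_0$. By monotone convergence, (4) extends to nonnegative functions in this space. With Lemma 1, this shows that $S$ and $S_0$ are self-adjoint integral operators on it, with spectra in $[0,1]$. Equation (3) reads

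$$
\mu w^\star=g+Kw^\star,\qquad S_0\sigma^\star=\sigma^\star. \tag{8}
$$

Define the nonnegative quadratic forms

$$
D(f)=\|f\|_\mu^2-\|Sf\|_\mu^2,\qquad D_0(\phi)=\|\phi\|_\mu^2-\|S_0\phi\|_\mu^2,
$$

and put $f_j=u_j-w^\star$. By (5) and (8),

$$
J^\star-J(u_j)=\langle f_j,(I-S)f_j\rangle_\mu\le D(f_j). \tag{9}
$$

We will bound $D(f_j)$ by the decrease of $\|\Delta_j\|_\mu^2$, where

$$
\Delta_j=\frac{|f_j|^2+(\sigma^\star)^2}{\sigma_j}=\frac{2(1-u_j^\top w^\star)}{\sigma_j}.
$$

Note that $\Delta_0\equiv2$. Define also

$$
\Theta_j=\frac{|Sf_j|^2+(\sigma^\star)^2}{S_0\sigma_j}.
$$

We claim that, almost everywhere,

$$
\max\{S_0\sigma_j,\ \Delta_{j+1}\}\le\Theta_j\le S_0\Delta_j. \tag{10}
$$

First, $|Sf_j|\ge\mathbf e^\top Sf_j=S_0\sigma_j$, so $\Theta_j\ge S_0\sigma_j$.

Second, let $\beta=|p_j|/\mu$. By (8), $Sf_j=\beta u_{j+1}-w^\star$, and in particular $S_0\sigma_j=\beta\sigma_{j+1}$. Hence

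$$
|Sf_j|^2+(\sigma^\star)^2=\beta^2+1-2\beta\,u_{j+1}^\top w^\star\ge2\beta(1-u_{j+1}^\top w^\star)=(S_0\sigma_j)\Delta_{j+1},
$$

so $\Theta_j\ge\Delta_{j+1}$.

Third, $S_0$ has a positive kernel, so the Cauchy–Schwarz inequality gives $(S_0\phi)^2\le(S_0\sigma_j)\,S_0(\phi^2/\sigma_j)$. Apply this to $\phi=|f_j|$ and to $\phi=\sigma^\star$, and add the results. Since $|Sf_j|\le S_0|f_j|$ and $\sigma^\star=S_0\sigma^\star$, we obtain $\Theta_j\le S_0\Delta_j$.

This proves (10). By induction, it also shows that $\Delta_j$ and $\Theta_j$ belong to $L^2(\mu\,dt)$. From the definitions,

$$
\begin{aligned}
D(f_j)&=\langle\sigma_j,\Delta_j\rangle_\mu-\langle S_0\sigma_j,\Theta_j\rangle_\mu\\
&=\langle\sigma_j,(I-S_0^2)\Delta_j\rangle_\mu+\langle S_0\sigma_j,\ S_0\Delta_j-\Theta_j\rangle_\mu .
\end{aligned}
$$

The first term on the last line is at most $\frac12D_0(\sigma_j)+\frac12D_0(\Delta_j)$. By (10), we have $S_0\Delta_j-\Theta_j\ge0$ and $S_0\sigma_j\le\frac12(S_0\Delta_j+\Theta_j)$. So the second term is at most $\frac12(\|S_0\Delta_j\|_\mu^2-\|\Theta_j\|_\mu^2)$. Consequently,

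$$
2D(f_j)\le D_0(\sigma_j)+\|\Delta_j\|_\mu^2-\|\Theta_j\|_\mu^2 .
$$

Now $D(f_j)=D(w_j-w^\star)+D_0(\sigma_j)\ge D_0(\sigma_j)$, and $\Theta_j\ge\Delta_{j+1}\ge0$. Therefore

$$
D(f_j)\le\|\Delta_j\|_\mu^2-\|\Delta_{j+1}\|_\mu^2 .
$$

By (9), the errors sum to at most $\|\Delta_0\|_\mu^2=4\int\mu$. The inequality $J(u^\star)\ge J(-u^\star)$ gives $\langle g,u^\star\rangle\ge0$, so

$$
\int_0^T\mu\,dt=\langle p^\star,u^\star\rangle=\langle g,u^\star\rangle+\langle u^\star,Ku^\star\rangle\le J^\star-J(0).
$$

This proves the bound on the sum. The bound on $J(u_j)$ follows because the errors are nonincreasing.

(b) Join two nodes by a link of weight $\lambda/2$. Let $\mathbf d=(1,-1)^\top/\sqrt2$ and $x_0=a\mathbf d$, where $a=1/(4j)$. Then $|g(t)|\le a(1-t)$ and $(K_01)(t)=(1-t^2)/2\ge(1-t)/2$.

Let $\tau_i=\sup_{t<1}|w_i(t)|/\sigma_i(t)$, so that $\tau_0=0$ and $\sigma_i\ge(1+\tau_i^2)^{-1/2}$. By Lemma 1,

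$$
\tau_{i+1}\le\sup_{t<1}\frac{K_0|w_i|+|g|}{K_0\sigma_i}\le\tau_i+2a\sqrt{1+\tau_i^2}.
$$

Induction and the convexity of $\sinh$ on $[0,\infty)$ give $\tau_i\le\sinh(2ai)$. Hence $|w_j|\le\tanh(2aj)\le\frac12$, and (1) yields

$$
J(u_j)\le a^2+\frac a2+\frac13\qquad\text{for every }\lambda>0 .
$$

As $\lambda\downarrow0$, the utility of the constant control $\mathbf d$ tends to $\int_0^1(a+t)^2dt=a^2+a+\frac13$, which is at most $\frac{31}{48}$. The relative error of $u_j$ therefore has limit inferior at least $\frac a2\cdot\frac{48}{31}=\frac6{31j}>\frac1{6j}$. Any sufficiently small $\lambda>0$ gives the example. ∎

**Remark 2.** Theorem 3(a) gives a finite algorithm. Restrict the controls to be constant on $N$ equal cells, and replace $g$, $K$, and $K_0$ by their cell averages. Lemma 1 and the proofs of Theorems 1 and 3(a) apply unchanged.

To bound the loss, note that the difference between a control and its cell average has a primitive of norm at most $T/N$. By integration by parts, averaging moves $x(t)$ by at most $(1+T\|A\|_2)T/N$. For nondecreasing $k$, we have $J^\star\ge\int kt^2\ge\frac{T^2}3\int k$, so the relative loss of utility is at most $4(1+T\|A\|_2)/N$. Given the cell averages, relative error $\delta$ is thus reached with a number of arithmetic operations and square roots polynomial in $n$, $T\|A\|_2$, and $1/\delta$.

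## III. Network II: An Adversary Facing Nearly Symmetric Weights

Call a network *$\varepsilon$-symmetric* if

$$
A_{ij}\le(1+\varepsilon)A_{ji}\qquad\text{for all }i\ne j .
$$

The networks of [5] have $\varepsilon=0$. We keep the rest of that model: the adversary acts on every node, every node counts equally in $J$, the target is the initial average, and $E\ge T$.

We reduce from MAX-CUT in three steps. Lemma 2 encodes a cut in a quadratic problem whose matrix is nonnegative. Lemma 3 turns that problem into a directed averaging system with designated inputs and outputs. Lemma 4 simulates such a system by a nearly symmetric network.

Let $H$ be a loopless multigraph with $m\ge1$ edges and no isolated vertices. Let $\mathrm{mc}$ be the size of its maximum cut, and put

$$
\mathrm{OPT}=144m+8\,\mathrm{mc}.
$$

The symbol $\mathrm{poly}(\cdot)$ denotes a bound by a universal polynomial. Rational data are *polynomially bounded* if their numerators and denominators are.

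**Lemma 2.** *One can construct in polynomial time a nonnegative integer matrix $G$ without zero rows, an integer vector $b$, and a partition of the columns of $G$ into blocks $I_0,\dots,I_{T-1}$ with $T\le3m$, such that*

$$
\max\big\{|b+Gz|^2:\ |z_{I_l}|\le1\text{ for all }l\big\}=\mathrm{OPT}.
$$

*The entries of $G$ and $b$ have absolute value at most $4$, and the maximum is attained with every block of norm one.*

*Proof.* Give each vertex $a$ a one-dimensional block $s_a$. Give each edge $\{a,a'\}$, with its ends ordered arbitrarily, its own two-dimensional block $(r_1,r_2)$. The edge contributes the following entries to $b+Gz$:

- one entry $3(1+s_a)+2r_1$ and one entry $4(1+s_{a'})+2r_2$;
- $13$ copies of $s_a-1$ and $22$ copies of $s_{a'}-1$.

After maximization over $(r_1,r_2)$, the squares of these entries sum to

$$
\Big(2+\sqrt{9(1+s_a)^2+16(1+s_{a'})^2}\Big)^2+13(s_a-1)^2+22(s_{a'}-1)^2 .
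$$

This expression is convex in $s$, so the total is maximized at a sign vector. At $(s_a,s_{a'})=(-1,-1)$, $(1,1)$, $(1,-1)$, $(-1,1)$, it equals $144$, $144$, $152$, $152$, respectively. ∎

A *reference system* has $q$ states and dynamics

$$
\dot y_i=\sum_{j\ne i}F_{ij}(y_j-y_i)+\alpha v_i,\qquad F_{ij}\ge0,\quad\alpha\ge1. \tag{11}
$$

We say that state $i$ *follows* state $j$ at rate $F_{ij}$, and we set $F_{ii}=-\sum_{j\ne i}F_{ij}$. The graph of $F$ must be connected when directions are ignored. The system has disjoint sets $\mathcal I$ of input states and $\mathcal O$ of output states. A control $v$ is admissible if it is supported on $\mathcal I$ and $|v(t)|\le1$. The initial state vanishes on $\mathcal I\cup\mathcal O$, and its entries sum to zero. For a kernel with $0<k\le1$, the value of the system is

$$
V=\sup_v\int_0^Tk(t)\,|y_{\mathcal O}(t)|^2\,dt .
$$

**Lemma 3.** *For each of the following two conditions, one can construct in polynomial time a reference system and a positive integer $\Lambda$, all with polynomially bounded rational data, that satisfy it.*

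*(i) The kernel is nondecreasing and takes two values, and $|\Lambda^2V-\mathrm{OPT}|\le1/200$.*

*(ii) The kernel is $k\equiv1$, and $|\Lambda^2V-C-\mathrm{OPT}|\le2$ for an explicitly given integer $C\le\mathrm{poly}(m)$.*

*Proof.* We first use exact delays and then approximate them by averaging.

*Exact delays.* Take the number $T$ of blocks as the horizon, and give each column $c\in I_l$ the delay $d_c=T-1-l$. Let $v$ be a signal indexed by the columns, with $|v(t)|\le1$ and $v(t)=0$ for $t<0$. Define

$$
\hat v_c(t)=v_c(t-d_c),\qquad Y(v)=\int_0^Tk(t)\,|b+G\hat v(t)|^2\,dt .
$$

Columns in one block share a delay, so every block of $\hat v(t)$ has norm at most one. Hence $|b+G\hat v(t)|^2\le\mathrm{OPT}$ for all $t$.

Let $z^\star$ be a maximizer in Lemma 2 with unit blocks. On $[l,l+1)$, let $v^\star$ equal $z^\star$ on $I_l$ and zero elsewhere. Then $\hat v^\star$ vanishes before time $T-1$ and equals $z^\star$ afterwards.

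For (i), let $k=1/\alpha$ on $[0,T-1)$ and $k=1$ on $[T-1,T]$, where the integer $\alpha\ge2$ is chosen below. Then

$$
\mathrm{OPT}\le Y(v^\star)\le\sup_vY(v)\le\mathrm{OPT}+\mathrm{poly}(m)/\alpha. \tag{12}
$$

For (ii), append to $b+Gz$ one entry $\Gamma(T-l)z_c$ for every $l$ and every $c\in I_l$, and define $Y$ using the enlarged vector. Write $v=v^{\rm on}+v^{\rm off}$, where $v^{\rm on}$ keeps only the coordinates in $I_l$ during $[l,l+1)$.

The entry appended for $c\in I_l$ contributes $\Gamma^2(T-l)^2\int_0^{l+1}v_c^2$ to $Y$. During $[l,l+1)$, the squared coordinates in $I_l$ therefore have coefficient $\Gamma^2(T-l)^2$, and all other coefficients are smaller by at least $\Gamma^2$. So the appended entries contribute at most

$$
\Gamma^2\sum_{l=1}^Tl^2-\Gamma^2\|v^{\rm off}\|^2,
$$

with equality for $v^\star$.

Put $W=(T-1)|b|^2+\mathrm{OPT}$. Since $\hat v^{\rm on}$ vanishes before time $T-1$, the original entries contribute at most

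$$
\big(\sqrt W+\|G\|_2\|v^{\rm off}\|\big)^2\le W+1+(W+1)\|G\|_2^2\,\|v^{\rm off}\|^2 ,
$$

and they contribute exactly $W$ for $v^\star$. Using $\mathrm{OPT}\le152m$, choose an integer $\Gamma\le\mathrm{poly}(m)$ with $\Gamma^2\ge(W+1)\|G\|_2^2$. With $C=\Gamma^2\sum_{l=1}^Tl^2+(T-1)|b|^2$, we obtain

$$
C+\mathrm{OPT}=Y(v^\star)\le\sup_vY(v)\le C+\mathrm{OPT}+1. \tag{13}
$$

In case (ii), $G$ and $b$ denote the enlarged data from now on.

*Approximating the delays.* We use the standard approximation of a delay by a chain of first-order stages. Let $\beta=\alpha^4$, let $R_i=\sum_cG_{ic}$, and let $\Lambda=1+\max_iR_i$. The reference system has the following states, each starting at zero unless stated otherwise.

- There is one ground state, which follows nothing.
- Each column $c$ has an input state $z_c$, which follows the ground at rate $\alpha$.
- After $z_c$ comes a chain of $\beta d_c$ states, each following its predecessor at rate $\beta$. Let $\tilde z_c$ be the end of this chain, with $\tilde z_c=z_c$ if $d_c=0$.
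- Each row $i$ has a constant state, which follows nothing and starts at $b_i/(\Lambda-R_i)$.
- Each row $i$ has an output state $o_i$. It follows each $\tilde z_c$ at rate $\beta G_{ic}/\Lambda$, and its constant state at rate $\beta(\Lambda-R_i)/\Lambda$.
- One further state follows the ground at rate $1$. Its initial value makes the initial values sum to zero.

We have $\dot z=\alpha(v-z)$. Thus $|z(t)|\le1$, and $z$, extended by zero to negative times, is $2\alpha$-Lipschitz. Solving the chains gives

$$
\Lambda o_i(t)=b_i(1-e^{-\beta t})+\sum_cG_{ic}\,\mathbb E\,z_c(t-\tau_c),
$$

where $\tau_c$ is a sum of $\beta d_c+1$ independent exponential variables of rate $\beta$. This sum has mean $d_c+1/\beta$ and variance at most $T/\beta$. Hence

$$
|\mathbb E\,z_c(t-\tau_c)-z_c(t-d_c)|\le2\alpha\big(1/\beta+\sqrt{T/\beta}\big)\le4\sqrt T/\alpha .
$$

It follows that, uniformly over admissible $v$,

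$$
\Big|\Lambda^2\int_0^Tk\,|o|^2\,dt-Y(z)\Big|\le\mathrm{poly}(m)/\alpha .
$$

Since $|z(t)|\le1$, this gives $\Lambda^2V\le\sup Y+\mathrm{poly}(m)/\alpha$.

For $v=v^\star$, we have $|z(t)-v^\star(t)|\le2e^{-\alpha(t-\lfloor t\rfloor)}$, and hence $\int_0^T|z-v^\star|\le2T/\alpha$. This gives $\Lambda^2V\ge Y(v^\star)-\mathrm{poly}(m)/\alpha$. By (12) and (13), a sufficiently large $\alpha\le\mathrm{poly}(m)$ proves both cases. ∎

The next lemma uses two devices. Copying a state many times makes it expensive to move and prominent in the utility, which singles out the inputs and outputs. A chain of slightly biased two-way links then takes the place of each one-way link.

**Lemma 4.** *Consider a reference system with rational data. Let the integer $Q\ge2$ bound $q$, $T$, $\alpha$, all $|F_{ij}|$, and all $|y_i(0)|$. For every integer $L\ge Q$, there is a connected $(1/Q)$-symmetric network with at most $\mathrm{poly}(L)$ nodes and an initial state of average zero such that, for the same $k$ and $T$,*

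$$
\big|\alpha^2L^{-4}J^\star-V\big|\le\mathrm{poly}(Q)\,\frac{\log L}{L}.
$$

*The network can be constructed in time polynomial in $L$ and the description length of the system.*

*Proof.* *Construction.* Replace state $i$ by a class of $N_i$ nodes, where

$$
N_i=L^2\ \text{ for }i\in\mathcal I,\qquad N_i=L^6\ \text{ for }i\in\mathcal O,\qquad N_i=L^4\ \text{ otherwise.}
$$

Each node of class $i$ starts at $y_i(0)/(\alpha L)$. Put $\theta=1+1/Q$, and let $r$ be the least integer with $\theta^r\ge L^8$. Then $r=O(Q\log L)$.

For every ordered pair $i\ne j$ with $F_{ij}>0$, add $r$ new relay nodes starting at zero, and put $\omega=QN_iF_{ij}\le L^8$. Consider the sequence of groups

$$
\text{class }i,\quad\text{relay }1,\quad\dots,\quad\text{relay }r,\quad\text{class }j .
$$

For each node $a$ in one group and each node $a'$ in the next, set

$$
A_{aa'}=\theta\omega/M,\qquad A_{a'a}=\omega/M,
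$$

where $M$ is the product of the sizes of the two groups. There are no other links.

The network is connected and $(1/Q)$-symmetric. All nonzero initial values lie in classes of size $L^4$, so the initial average is zero. Since $e^{At}$ is stochastic, every admissible control satisfies $|x(t)|_\infty\le Q+T\le2Q$.

*One relay chain.* Fix an admissible control $u$. Let $\xi_i$ and $\bar u_i$ be the means of $x$ and $u$ over class $i$. In the chain for $(i,j)$, let $\rho_1,\dots,\rho_r$ be the relay values, and put $\rho_0=\xi_i$ and $\rho_{r+1}=\xi_j$. Define

$$
\varphi_h=\omega(\rho_{h+1}-\rho_h),\qquad 0\le h\le r .
$$

The chain contributes $\theta\varphi_0$ to $N_i\dot\xi_i$ and $-\varphi_r$ to $N_j\dot\xi_j$. If $u_h$ denotes the control at relay $h$, the relay equations are

$$
\zeta_h:=\dot\rho_h-u_h=\theta\varphi_h-\varphi_{h-1},\qquad1\le h\le r .
$$

Summing these equations and using $(\theta-1)\sum_{h=0}^r\varphi_h=N_iF_{ij}(\xi_j-\xi_i)$ gives

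$$
\theta\varphi_0=N_iF_{ij}(\xi_j-\xi_i)+\varphi_r-\sum_{h=1}^r\zeta_h. \tag{14}
$$

Solving them recursively gives

$$
\varphi_r=\theta^{-r}\varphi_0+\sum_{h=1}^r\theta^{h-r-1}\zeta_h. \tag{15}
$$

We have $|\theta^{-r}\varphi_0|\le4Q$ and $|\int_0^t\zeta_h|\le|\rho_h(t)|+T\le3Q$. By (14) and (15), the chain therefore contributes $N_iF_{ij}(\xi_j-\xi_i)$ to $N_i\dot\xi_i$ and zero to $N_j\dot\xi_j$, up to errors whose integrals over $[0,t]$ are at most $\mathrm{poly}(Q)\log L$ in absolute value.

*The class means.* Put $v_i=L\bar u_i$ for $i\in\mathcal I$, and $v_i=0$ otherwise. Since $\sum_iN_i\bar u_i^2\le1$, the signal $v$ is admissible for (11), and $|\bar u_i|\le L^{-2}$ for $i\notin\mathcal I$. Conversely, every admissible $v$ arises in this way: apply $v_i/L$ at each node of each input class $i$, and zero elsewhere.

Let $y$ solve (11) with this $v$, and put $\delta=\alpha L\xi-y$. Summing over the chains and using $N_i\ge L^2$, we obtain

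$$
\delta(t)=\int_0^tF\delta(s)\,ds+\psi(t),\qquad|\psi(t)|_\infty\le\mathrm{poly}(Q)\frac{\log L}L .
$$

The solution of this equation is $\delta(t)=\psi(t)+\int_0^te^{F(t-s)}F\psi(s)\,ds$. Since $e^{Ft}$ is stochastic,

$$
|\alpha L\xi(t)-y(t)|_\infty\le\mathrm{poly}(Q)\frac{\log L}L,\qquad|y(t)|_\infty\le Q+Q^2. \tag{16}
$$

*The utility.* For a node $a$ in class $i$, let $x_a^\circ=x_a-\xi_i$. The nodes of a class have identical links, all of them to relays. Hence

$$
\dot x^\circ_a=A_{aa}x^\circ_a+u_a-\bar u_i,\qquad x_a^\circ(0)=0 .
$$

Here $A_{aa}\le0$ and the forcing vector has norm at most one, so $|x^\circ(t)|\le T$. There are at most $q^2r$ relays, each of absolute value at most $2Q$. Therefore

$$
0\le|x|^2-\sum_iN_i\xi_i^2\le\mathrm{poly}(Q)\log L .
$$

Finally, $\alpha^2L^{-4}N_i\xi_i^2=N_iL^{-6}(\alpha L\xi_i)^2$. The factor $N_iL^{-6}$ equals $1$ on $\mathcal O$ and is at most $L^{-2}$ elsewhere. With (16) and $k\le1$, this gives

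$$
\Big|\alpha^2L^{-4}J(u)-\int_0^Tk\,|y_{\mathcal O}|^2\,dt\Big|\le\mathrm{poly}(Q)\frac{\log L}L
$$

uniformly in $u$. Since $u\mapsto v$ maps onto the admissible signals, taking suprema proves the lemma. ∎

We use the following theorem of Håstad [15], which relies on gadgets from [16]. For every constant $\kappa>16/17$, it is NP-hard to compute, from a multigraph, a number in $[\kappa\,\mathrm{mc},\mathrm{mc}]$.

**Theorem 4.** *Fix $\varepsilon>0$. Consider instances on connected $\varepsilon$-symmetric networks with unit power, $E\ge T$, and polynomially bounded rational data.*

*(i) It is NP-hard to compute a number in $[J^\star/1.001,\ J^\star]$, even when $k$ is nondecreasing and takes two values.*

*(ii) For $k\equiv1$, no algorithm approximates $J^\star$ within relative error $\delta$ in time polynomial in the input size and $1/\delta$, unless P = NP.*

*Both statements remain true with $\varepsilon=n^{-c}$ for an absolute constant $c>0$.*

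*Proof.* Apply Lemma 3. Choose an integer $Q\ge\max\{2,\Lambda,1/\varepsilon\}$ that satisfies the hypothesis of Lemma 4 and is polynomially bounded in $m$. Apply Lemma 4 with $L$ a sufficiently large fixed power of $Q$. Then

$$
Z:=\Lambda^2\alpha^2L^{-4}J^\star\qquad\text{satisfies}\qquad|Z-\Lambda^2V|\le1/200 .
$$

The construction takes polynomial time, and its data are polynomially bounded. Moreover, $n\le Q^{1/c}$ for an absolute constant $c>0$, so $1/Q\le\min\{\varepsilon,n^{-c}\}$.

In case (i), $|Z-\mathrm{OPT}|\le0.01$. Given $\hat Z\in[Z/1.001,Z]$, put

$$
X=(\hat Z-0.01-144m)/8 .
$$

Then $X\le\mathrm{mc}$. Since $\mathrm{mc}\ge m/2$, we have $\mathrm{OPT}/8\le37\,\mathrm{mc}$. Using also $\mathrm{mc}\ge1$, we get

$$
X\ge\mathrm{mc}-0.037\,\mathrm{mc}-0.0025\ge0.96\,\mathrm{mc}.
$$

As $0.96>16/17$, statement (i) follows.

In case (ii), $|Z-C-144m-8\,\mathrm{mc}|\le2.01$ and $Z\le\mathrm{poly}(m)$. An inverse polynomial relative error therefore gives $Z$ within an additive error of $1$. Rounding then determines $\mathrm{mc}$ exactly, which proves (ii). ∎

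**Remark 3.** The hard instances have nondecreasing kernels and polynomially bounded $T\|A\|_2$. They satisfy every hypothesis of Remark 2 except balance. Their asymmetry is small on each link, but it accumulates along the relay chains.

## IV. Numerical Example

We apply Theorem 2 to the symmetric four-node network of [5, Sect. IV], with $x_0=[1,2,3,4]^\top$, unit power, $k\equiv1$, and no energy limit. All bounds below are analytic.

The network contains the path $1,4,3,2$, whose weights are $1.5442$, $1.4916$, and $1.1006$. Comparison with the unweighted four-node path gives $\lambda\ge1.1(2-\sqrt2)>0.64$. Hence $1/\lambda<\sqrt5=|x_0-\bar x|$, and the left side of (7) is at most $5T$. The right side is $T^3/3$. For every $T\ge4$, there are thus exactly two optimal attacks and at least three fixed points.

Take $T=20$. A natural start for the iteration is the normalized co-state of the unattacked network. It is orthogonal to $\mathbf e$, so no resulting iterate has utility above $100$. The constant bias $\mathbf e$ already has utility above $2666$, and the utilities of its iterates converge to $J^\star$ by Theorem 3.

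## V. Conclusion

We have examined how far the noise-injection results of [5] extend. On connected balanced networks, the MP and one scalar inequality characterize the optimal attacks, including those with limited energy. Without an energy limit, the co-state iteration started from a common constant bias has worst-case relative error $\Theta(1/j)$, while other starts can fail. On networks whose links are only nearly symmetric, approximating the optimal value is NP-hard, within a constant factor for a two-valued kernel and to inverse polynomial accuracy for a constant kernel.

We have not optimized the factor $1.001$. It remains open whether constant-factor hardness holds for $k\equiv1$, and whether the problem stays hard when the left null vector of $A$ is nearly uniform.
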